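# THE LEAST-INDEX RULE IN QUADRATIC PROGRAMMING CAN VISIT A CONSTANT FRACTION OF ALL BASES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For every $N$ we construct a strictly convex quadratic program in $N$ nonnegative variables on which Keller's algorithm, started at the origin and using the least-index rule, performs at least $\gamma 2^N$ major cycles. Here $\gamma>0$ is an absolute, though very small, constant. As there are only $2^N$ complementary bases, this is best possible up to the constant. After a rescaling, the same bound holds for the Lawson–Hanson algorithm.

## 1. Introduction.

Pivoting methods for quadratic programming are usually proved finite by showing that no basis recurs. Chang and Cottle [5] did this for Keller's algorithm [11] in two settings. In general they impose Bland's least-index rule [4]. For a special class, which includes all problems whose only constraints are sign restrictions, they show that no rule is needed. With $N$ complementary pairs of variables, either argument allows about $2^N$ major cycles. We ask how much of this estimate can be saved.

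There are reasons to expect a large saving. Each major cycle ends at a feasible point that minimizes the objective on the affine hull of a face, so a long run requires many such minimizers to be feasible. Yet if all of them are feasible, the driving variable is never blocked early and the run ends within $N$ cycles. Moreover, by the upper bound theorem [14], a linear program in $N$ nonnegative variables has only $O(1.62^N)$ vertices.

The known lower bounds leave room for such a saving. The cubes of Klee and Minty [12], applied to Bland's rule by Avis and Chvátal [1], give about $2^{N/2}$ pivots. For Wolfe's least-distance method on $N$ points, De Loera, Haddock and Rademacher [7] obtained about $2^{N/4}$ cycles. Disser and Mosis [8] recently embedded the simplex method in Wolfe's method. This yields $\Omega(2^{N/2})$ cycles for the least-index rule and for the nonnegative least squares algorithm of Lawson and Hanson [13], the best bound we know of for these methods. For nonconvex objectives, Bach, Disser, Huiberts and Mosis [2] obtain the same order under every pivot rule. Runs of order $2^N$ are known for complementary pivot methods (Murty [15], Fathi [9]), but those methods do not descend through feasible points of the given program.

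In this paper we show that only a constant factor can be saved. With a suitable numbering of the variables, the least-index version of Keller's algorithm visits a constant fraction of all $2^N$ bases of a strictly convex problem with sign restrictions only. This problem falls under both theorems of [5]. Its data have polynomial length, but its Hessian is very ill-conditioned.

The run imitates a binary counter, a familiar device in lower bounds (see, e.g., [10]). We also use three other standard tools: heavy penalties in place of equations (as in [8]), piecewise linear interpolation of a parabola as in separable programming [6], and scaling to control the most-negative rule (as in [12]). What is new is a way to perform the carries with a bounded number of auxiliary variables. During a carry, the low digits of the counter are switched off, and some of them are borrowed to place a temporary constraint just ahead of the current point.

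## 2. A long run of Keller's algorithm

### 2.1 The problem and the algorithm.

We consider

$$\text{minimize } Q(z)=c^Tz+\tfrac12 z^TDz \quad\text{subject to } z\ge 0,\ z\in R^N, \tag{1}$$

where $D$ is symmetric and positive definite. Additive constants in $Q$ are immaterial. Write $y=\nabla Q(z)$, and let $J$ index the basic $z$-variables. Keller's algorithm makes no exchange pivots on (1) [5, Theorem 2]. Starting from $z=0$ and $J=\emptyset$, it runs as follows.

Step 1. If $y\ge0$, stop. Otherwise select the least $s$ with $y_s<0$.

Step 2. Increase $t=z_s$ along the line on which $y_j=0$ for $j\in J$ and $z_i=0$ for $i\notin J\cup\{s\}$. If $y_s$ reaches $0$ first, add $s$ to $J$ (an in-pivot) and return to Step 1. If a decreasing basic variable reaches $0$ first, delete it from $J$ (an out-pivot) and repeat Step 2 from the current point.

The way ties among basic variables are broken will play no role. A return to Step 1 completes a major cycle. Each major cycle strictly decreases $Q$, adds no index but $s$ to $J$, and ends at the minimizer of $Q$ on the coordinate subspace determined by $J$. Hence there are fewer than $2^N$ major cycles.

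### 2.2 The counter.

Let $N=n+72$, with $n$ large. There are 72 *auxiliary* variables $u_k,v_k,p_k,q_k$, where $k$ ranges over the residues modulo 18. They come first in the numbering. They are followed by the *counter* variables $x_1,\dots,x_n$, in this order. "Above" will always mean "of larger index".

Divide the counter variables into consecutive blocks $1,\dots,B$. In increasing order, block $a$ consists of one *spare* variable $w_a$ and $\ell_a\ge1$ *plain* variables $x_{a,1},\dots,x_{a,\ell_a}$. We require

$$\log_8 a\le \ell_a\le \log_8 a+3. \tag{2}$$

Each $\ell_a$ has at least two consecutive admissible values, so every large $n$ can be divided in this way.

Working downward from $a=B$, define the affine functions

$$X_a=\sum_j x_{a,j},\qquad \alpha_a=\rho_{a+1}+\dots+\rho_{a+8}-1,\qquad \rho_a=\ell_a\alpha_a-X_a,$$

$$G_a=X_{a+1}+\dots+X_{a+8}.$$

To start the recursion, we use a fictitious block $B+1$ with $X_{B+1}=\rho_{B+1}=\alpha_{B+1}=B+2$ and $\ell_{B+1}=1$. We put $X_a=\rho_a=0$ for $a>B+1$.

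Each counter variable $x_i$ has a *target* $g_i$ and a *residual* $r_i=g_i-x_i$. The target of a plain variable of block $a$ is $\alpha_a$, and the target of $w_a$ is $X_a+G_a$. Thus $g_i$ depends only on plain variables above $x_i$, and $\rho_a$ is the sum of the plain residuals of block $a$.

For $S\subseteq\{1,\dots,n\}$, let $x(S)$ solve the triangular system $r_i=0$ $(i\in S)$, $x_i=0$ $(i\notin S)$. We write $g_i(S)$, $G_a(S)$, etc., for values at $x(S)$.

<u>Definition</u>. A block is *full* if all its plain variables belong to $S$, and *empty* if none does. Block $B+1$ is neither. A block is *dead* if eight consecutive full blocks lie above it, and *live* otherwise.

<u>Lemma 1</u>. At $x(S)$ we have $\alpha_a\le-1$ if block $a$ is dead, and $\alpha_a\ge a+1$ if it is live. If block $a\le B$ is live, then

$$\alpha_{a+1}/3\le\alpha_a\le(\ell_{a+1}+1)\alpha_{a+1}. \tag{3}$$

Proof. For $a\le B$, $\rho_a$ equals $\alpha_a$ times the number of plain variables of block $a$ outside $S$. We argue downward. If block $a$ is live, so are the blocks above it, and some block $a'\le B+1$ among $a+1,\dots,a+8$ is not full. Hence $\alpha_a\ge\rho_{a'}-1\ge\alpha_{a'}-1\ge a+1$.

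The highest dead block lies directly below eight full blocks, so its $\alpha$ is $-1$. For each lower block, all eight terms $\rho$ in the definition of $\alpha$ are nonpositive, by induction.

Inequality (3) is clear for $a=B$. For $a<B$ we have $\alpha_a-\alpha_{a+1}=\rho_{a+1}-\rho_{a+9}$, which gives the upper bound. It also gives the lower bound if $a+9>B+1$. Otherwise, with $a'$ as before, $\rho_{a+9}\le\alpha_{a'}+1\le\alpha_a+2$, so $\alpha_{a+1}\le2\alpha_a+2\le3\alpha_a$. □

### 2.3 The objective function.

For $1\le b\le B$, put $\mu=\mu_b=\lfloor b^{1/36}\rfloor$ and

$$L_b=\frac b4G_b+\mu^9\sum_{j=1}^{\ell_b}4^jx_{b,j}+\mu^8w_b+\sum_{j=1}^{7}\mu^{8-j}(X_{b-j}+w_{b-j}),$$

omitting terms that refer to blocks below block 1. For a small $\varepsilon>0$, let

$$\eta=\varepsilon^{n+1},\qquad \lambda_a=\eta^{(a+9)^2},\qquad M=\eta^{-3}\lambda_B^{-2}.$$

All congruences below are modulo 18, and sums over blocks range over $1,\dots,B$. Let $\sigma_{ka}=-1$ if $a+8\equiv k$, and $\sigma_{ka}=1$ otherwise. Define

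$$
\begin{aligned}
P_k&=\sum_{b\equiv k}\eta\lambda_bL_b-\sum_{a\equiv k+1}a\lambda_aw_a-u_k+p_k,\\
R_k&=\sum_{a\equiv k+1}\lambda_aw_a-\sum_{b\equiv k}\eta\lambda_bG_b-u_k+q_k,\\
Z_k&=u_k-v_k-\sum_a\sigma_{ka}\eta^{a^2}X_a .
\end{aligned}
$$

The objective is

$$Q=\frac12\sum_{i=1}^n\varepsilon^{n+1-i}r_i^2+\sum_aa^2\lambda_aw_a+\sum_k\Big(4B^2v_k+\frac12v_k^2\Big)+\frac M2\sum_k(P_k^2+R_k^2+Z_k^2). \tag{4}$$

The $N$ functions $r_i,v_k,Z_k,P_k,R_k$ determine all the variables, so $Q$ is strictly convex. Every term of (4) is nonnegative at feasible points.

The plan is as follows. The first sum makes higher digits more important than lower ones. When a carry is due in block $b$, the functions $Z_k$ single out the residue $k\equiv b$. For that residue, keeping $P_k$ and $R_k$ small requires writing $L_b/G_b$ as an average of block numbers $a$, with weights supplied by the spares $w_a$ of dead blocks. The costs $a^2$ force these block numbers to be adjacent members of their residue class. Since no other spare can enter during the major cycle, $L_b/G_b$ can hardly rise. The driving variable must therefore push the digits below it to zero.

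Every test made by the algorithm is the sign of one of finitely many rational functions of $\varepsilon$. The possible pivot sequences are therefore the same for all $\varepsilon$ in some interval $(0,\varepsilon_0)$, and we fix one of them. Quantities along it are rational in $\varepsilon$, so they converge if they are bounded. In Sections 2.4 and 2.5, limits and the symbols $O$ and $o$ refer to $\varepsilon\to0$ with $n$ fixed.

### 2.4 Rest states.

<u>Definition</u>. A *rest state* is a visit to Step 1 at which no auxiliary variable has a negative partial derivative. Its *set* $S$ consists of the indices of the basic counter variables.

By the least-index rule, counter variables are selected only at rest states. The first rest state has $S=\emptyset$. By convexity,

(∗) a rest state minimizes $Q$ among all points with $x_i=0$ for $i\notin S$ and with nonnegative auxiliary variables.

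Put $\pi_k=MP_k$, $\chi_k=MR_k$ and $\zeta_k=MZ_k$. The partial derivatives of $Q$ with respect to $p_k,q_k,u_k,v_k$ are, respectively,

$$\pi_k,\qquad\chi_k,\qquad\zeta_k-\pi_k-\chi_k,\qquad4B^2+v_k-\zeta_k. \tag{5}$$

If $\nu\ge1+\sum_i|x_i|$, the derivative of the first sum in (4) with respect to $x_i$ is

$$-\varepsilon^{n+1-i}\big(r_i+O(\varepsilon\nu)\big), \tag{6}$$

because $x_i$ occurs only in $r_1,\dots,r_i$.

<u>Lemma 2</u>. Consider a rest state with set $S$.

(a) The numbers $\pi_k,\chi_k,\zeta_k$ are nonnegative and bounded, and $x\to x(S)$. No plain variable of a dead block is basic. If $i\notin S$ and $g_i(S)>0$, then $\partial Q/\partial x_i<0$.

(b) Suppose $x_s$ is selected, and let $S'$ be the set of the next rest state. Then $s\in S'\subseteq S\cup\{s\}$. If the largest element $j$ of $S\setminus S'$ exceeds $s$, then $g_j(S)=0$.

Proof. All coefficients of counter variables in $P_k,R_k,Z_k$, and all their constant terms, are $O(\eta)$. For bounded $x$, these functions can therefore be made zero by nonnegative auxiliary variables of size $O(\eta)$: choose $u_k$ large enough and solve for $v_k,p_k,q_k$.

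(a) Apply this observation to $x=0$. By (∗), $Q=O(\varepsilon)$ at the rest state, so $v_k\to0$. As the quantities (5) are nonnegative, the first assertion follows.

The last three sums in (4) thus contribute $O(\eta)$ to $\partial Q/\partial x_i$. Taking $\nu=1+\sum_i|x_i|$ in (6), we get $r_i=O(\varepsilon\nu)$ for $i\in S$. Hence $x=x(S)+O(\varepsilon\nu)$, so $\nu$ is bounded and $x\to x(S)$. A basic plain variable of a dead block would have a negative limit, which is impossible. The last assertion follows from (6).

(b) Only auxiliary variables are selected between the selection of $x_s$ and the next rest state, so $S'\subseteq S\cup\{s\}$. Since $Q$ decreases, (∗) excludes $S'\subseteq S$.

Suppose $j>s$ and $g_j(S)\ne0$. The sets $S$ and $S'$ agree above $j$. Modify the later rest point by keeping the counter variables above $j$, setting $x_j$ to its target, setting the lower ones to zero, and choosing the auxiliary variables as in the first paragraph. This removes from (4) a term $\frac12\varepsilon^{n+1-j}(g_j(S)^2+o(1))$ and adds at most $O(\varepsilon^{n+2-j})$. The modified point is better than both rest points, contrary to (∗) for $S$. □

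### 2.5 The carry.

Let $b_0$ be a sufficiently large absolute constant.

<u>Definition</u>. Let $x_s$ be selected at a rest state with set $S$. Let $b$ be the lowest block that is not full and is not below the block of $x_s$. The selection is *regular* if

(i) the block of $x_s$ has number at least $\max\{b_0,b-3\}$;

(ii) $b\le B$, block $b$ is live, and $G_b(S)>0$;

(iii) $g_i(S)>0$ for all $i\in S$ with $i>s$.

Throughout this section we consider a regular selection. Put $d=b-8$, and let $e$ be the largest index in block $d$. Call $w_a$ *idle* if $a<d-8$. Let $m_i$ be the coefficient of $x_i$ in $L_b$. Then $m_i>0$ for $e<i\le s$, and $m_i=0$ for $i\le e$. Finally, put $\kappa=L_b(S)/G_b(S)$.

<u>Lemma 3</u>. Blocks $d,\dots,b-1$ are live and full, and all plain variables below block $d$ are nonbasic. The variables $x_{e+1},\dots,x_{s-1}$ are basic. Moreover, $b/4\le\kappa\le b/2$, and at $x(S)$,

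$$\tfrac12m_sg_s>18G_b+\sum_{e<i<s}m_ix_i. \tag{7}$$

Proof. Block $b$ is live and not full, so the eight blocks below it are live. By Lemma 2(a) and the least-index rule, every counter variable below $x_s$ with a positive target at $x(S)$ is basic. Together with the definition of $b$, this shows that blocks $d,\dots,b-1$ are full. All lower blocks are then dead. The spares of blocks $d+1,\dots,b$ have positive targets, so $x_{e+1},\dots,x_{s-1}$ are basic.

By (2), (3) and $G_b(S)>0$, there is a number $K\ge1$, bounded by a fixed power of $\log b$ independently of $n$ and $S$, with the following properties. Blocks $d+1,\dots,b$ contain at most $K$ variables. At $x(S)$, their targets and $G_b$ all lie between $\alpha_b/K$ and $K\alpha_b$. Since $\mu^94^{\ell_b}\le64b^{11/12}$, we obtain

$$0\le\kappa-b/4\le64K^3b^{11/12}\le b/4$$

for $b\ge b_0$. We may also assume $\mu>40K^3$.

If $x_s$ is plain, it lies in block $b$, so $g_s=\alpha_b$ and $m_s\ge4\mu^9$. The lower plain variables of that block contribute less than $m_s\alpha_b/3$ to the right side of (7). The other terms contribute at most $(K^2\mu^8+18K)\alpha_b$, which is less than $m_s\alpha_b/6$.

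If $x_s$ is spare, then $m_s=\mu^h$ with $5\le h\le8$. The left side of (7) is at least $\mu^h\alpha_b/(2K)$. The right side is at most $(K^2\mu^{h-1}+18K)\alpha_b$, which is smaller. □

In particular, the target of an idle spare is exactly zero, and it remains so throughout the major cycle. We next identify the rest of the basis. Let $k\equiv b$.

<u>Lemma 4</u>. At a regular selection:

(a) For $k'\ne k$, the variables $u_{k'},p_{k'},q_{k'}$ are basic and $v_{k'}$ is nonbasic.

(b) The variable $v_k$ is basic, and $u_k,p_k,q_k$ are nonbasic.

(c) There is an integer $\bar a\equiv k+1$ with $\kappa\le\bar a\le\kappa+18$ such that the basic idle spares are either $w_{\bar a-18}$ and $w_{\bar a}$, or $w_{\bar a}$ alone. In the second case, $\kappa=\bar a$.

Proof. By Lemma 2(a), all the functions $P,R,Z$ are $O(1/M)$. For an idle spare,

$$\partial Q/\partial w_a\ge\lambda_a(a^2-a\pi_{a-1}+\chi_{a-1}). \tag{8}$$

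Indeed, the omitted terms come from its own residual and from the functions $L$, and they are nonnegative.

Let $\tau$ be the largest value of $\lambda_aw_a$ over the idle spares. For $b'<d-8$, the only nonzero variables in $L_{b'}$ are idle spares $w_a$ with $a\le b'$. Hence

$$\sum_{b'}\eta\lambda_{b'}L_{b'}=O(\lambda_{d-8})+O(\eta\tau).$$

If $\tau>0$ is attained at $a$, then $w_a$ is basic. So (8) gives $\pi_{a-1}>0$, and $p_{a-1}=0$. The formula for $P_{a-1}$ now gives $\tau\le O(\lambda_{d-8})+O(\eta\tau)$. Thus $\tau=O(\lambda_{d-8})$.

Since $\lambda_{d-8}=\eta^{(d+1)^2}$, every sum occurring in the functions $P$ and $R$ is $o(\eta^{d^2})$. On the other hand, the functions $Z$ give, for every $k'$,

$$u_{k'}-v_{k'}=\eta^{d^2}\big(\sigma_{k'd}X_d+o(1)\big),$$

and $X_d$ has a positive limit. For $k'\ne k$ we have $\sigma_{k'd}=1$, so $u_{k'},p_{k'},q_{k'}$ are positive and hence basic. By (5), $\pi_{k'}=\chi_{k'}=\zeta_{k'}=0$, and $v_{k'}$ is nonbasic. This proves (a). By (8), it also shows that idle spares with $a\not\equiv k+1$ are nonbasic. For the residue $k$ we get $v_k>0$, so $v_k$ is basic and $\zeta_k\ge4B^2$.

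Let $A=\{a\equiv k+1:1\le a\le b-17\}$. These are the numbers of the remaining idle spares. For $a\in A$ put $\xi_a=\lambda_aw_a/(\eta\lambda_b)$, and let $\bar u,\bar p,\bar q$ denote $u_k,p_k,q_k$ divided by $\eta\lambda_b$.

In $P_k$ and $R_k$, the functions $L_{b'}$ and $G_{b'}$ with $b'\le b-18$ contain only nonbasic variables. The terms with $b'>b$ or $a>b$ have coefficients $O(\eta^2\lambda_b)$. Therefore

$$\sum_Aa\xi_a+\bar u-\bar p=L_b(S)+o(1),\qquad \sum_A\xi_a-\bar u+\bar q=G_b(S)+o(1). \tag{9}$$

If some $\xi_a$ is positive, then $p_k=0$ as above. So the $\xi_a$ are bounded.

Let $\pi,\chi$ be the limits of $\pi_k,\chi_k$, and put $h(a)=a^2-a\pi+\chi$. By (8), $h(a)\le0$ whenever $a\in A$ and $w_a$ is basic. We claim that

$$h(a)\ge0\qquad\text{for }a\in A,\ a\le3b/5. \tag{10}$$

Such a $w_a$ occurs in $L_{b'}$ only for $b'\not\equiv k$, where the multiplier $\pi_{b'}$ vanishes. The term omitted in (8) is therefore at most $w_a$. Also

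$$w_a/\lambda_a=\xi_a\eta\lambda_b/\lambda_a^2\to0,$$

because $2(a+9)^2\le(b+9)^2$ for $b\ge b_0$. As $w_a$ precedes $x_s$, its partial derivative is nonnegative, and (10) follows.

Suppose $\chi=0$. Applying (10) to the least element of $A$ gives $\pi\le18$. Then $u_k$ is nonbasic by (5), and every basic $w_a$ with $a\in A$ has $a\le18$. Now (9) gives $\kappa\le18$, contrary to Lemma 3.

So $\chi>0$ and $q_k$ is nonbasic. By (9), some $w_a$ with $a\in A$ is basic. Hence $\pi>0$ and $p_k$ is nonbasic. Let $a^*$ be the least such $a$. From (9), $a^*\le\kappa\le b/2$. By (10), $h(a^*)=0$ and $h(a^*+18)\ge0$, so the second root of $h$ is at most $a^*+18$. It is positive because $\chi>0$.

Consequently, only $w_{a^*}$ and $w_{a^*+18}$ can be basic among the idle spares. Furthermore $\pi+\chi\le2B+B^2<4B^2$, so $u_k$ is nonbasic. This proves (b). With $\bar u=\bar p=\bar q=0$, (9) expresses $\kappa$ as an average of the numbers of the basic idle spares, which proves (c). □

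<u>Lemma 5</u>. The major cycle that follows a regular selection makes all of $x_{e+1},\dots,x_{s-1}$ nonbasic.

Proof. We first describe a polygonal path and then show that the algorithm follows it in the limit.

*The path.* Put $g=g_s(S)$ and $\Phi=L_b-\bar aG_b$. Then $g>0$, and by Lemma 4,

$$-18G_b(S)\le\Phi(x(S))\le0.$$

For $e\le j<s$ and $0\le t\le g/2$, define $x^j(t)$ as follows. Set $x_s=t$, require $r_i=0$ for those $i\in S$ with $i\le e$ or $i>j$, and set all other counter variables to zero. Above $s$, this point agrees with $x(S)$. In particular, $G_b$ is constant.

At $x^j(t)$, every variable whose residual was set to zero is positive, except for the idle spares. For variables above $s$, this is condition (iii). Next, $\rho_b\ge\alpha_b/2$. Downward induction then shows that the plain residuals in blocks $d,\dots,b$ are nonnegative and that $\alpha_a\ge\alpha_b/2-1>0$ for $d\le a<b$. This settles the plain variables. The target of a remaining spare $w_a$ is a sum of nonnegative terms. It includes the positive term $G_b$ if $a=b$, the positive term $X_a$ if $d<a<b$, and the positive term $X_d$ if $d-8\le a\le d$.

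The point $x^j(0)$ agrees with $x(S)$ above $j$, so $\Phi(x^j(0))\le0$. By (7), $\Phi(x^j(g/2))>0$. Thus the affine function $\Phi(x^j(t))$ increases with $t$ and has a root $t_j\in[0,g/2)$. Passing from $x^{j-1}(t)$ to $x^j(t)$ removes from $\Phi$ the positive term $m_jx_j$ and changes no other term. Hence

$$0\le t_e<t_{e+1}<\dots<t_{s-1}<g/2.$$

If only one idle spare is basic, then $t_e=0$.

*The lines of Step 2.* Consider the line determined by either of the following bases:

(I) the initial basis, if it contains two idle spares;

(II$_j$) the initial basis without $w_{\bar a-18}$ and without $x_{e+1},\dots,x_{j-1}$, where $e<j<s$.

Let $T$ index the basic counter variables other than idle spares. Fix $t$, and consider the point of the line with $x_s=t$, whether feasible or not. Define $\xi_a$ as before, and put

$$\hat\pi=\eta\lambda_b\pi_k,\quad\hat\chi=\eta\lambda_b\chi_k,\quad\nu=1+\sum|x_i|+\sum|\xi_a|,\quad\omega=\nu+|\hat\pi|+|\hat\chi|.$$

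By (5), the multipliers with $k'\ne k$ vanish on the line, and $\zeta_k=4B^2+v_k$. The formula for $Z_k$ then gives $\zeta_k=O(\nu)$. Using (6) and the description of $P_k,R_k$ preceding (9), we find for $i\in T\cup\{s\}$ that

$$\frac{\partial Q}{\partial x_i}=-\varepsilon^{n+1-i}\big(r_i+O(\varepsilon\nu)\big)+\hat\pi m_i-\hat\chi\frac{\partial G_b}{\partial x_i}+O(\eta\omega). \tag{11}$$

This derivative vanishes for $i\in T$. For each basic idle spare, multiplying $\partial Q/\partial w_a=0$ by $\eta\lambda_b/\lambda_a$ gives

$$\hat\chi=a\hat\pi+O(\eta\nu). \tag{12}$$

Finally, $M\eta^2\lambda_b^2\ge1/\eta$. Dividing $P_k=\pi_k/M$ and $R_k=\chi_k/M$ by $\eta\lambda_b$ therefore gives

$$L_b-\sum_Aa\xi_a=O(\eta\omega),\qquad G_b-\sum_A\xi_a=O(\eta\omega). \tag{13}$$

In case (I), the two equations (12) give $\hat\pi,\hat\chi=O(\eta\nu)$. By (11), $r_i=O(\varepsilon\nu)$ for all $i\in T$. These residuals and the left sides of (13) determine the $x_i$ $(i\in T)$ and the two $\xi_a$ through a nonsingular system independent of $\varepsilon$. The idle spares themselves are $O(\eta\nu)$. Hence $\nu=O(1)+O(\varepsilon\nu)$, so $\nu$ is bounded, and

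$$x\to x^e(t),\qquad\xi_{\bar a-18}\to-\Phi/18,\qquad\xi_{\bar a}\to G_b+\Phi/18. \tag{14}$$

In case (II$_j$), use (12), and use (11) with $i=j$. As $m_j>0$ and $x_j$ does not occur in $G_b$, we get $\hat\pi,\hat\chi=O(\varepsilon^{n+1-j}\nu)$. Then (11) gives $r_i=O(\varepsilon\nu)$ for $i\in T$ with $i>j$. It gives the same for $i\in T$ with $i<j$, since these indices are at most $e$ and their variables occur in neither $L_b$ nor $G_b$. Also $\Phi=O(\eta\nu)$ by (13).

The equations $r_i=0$ $(i\in T\setminus\{j\})$ and $\Phi=0$ form a nonsingular triangular system. As before, $\nu$ is bounded, $x$ converges to the solution of this system, and $\xi_{\bar a}\to G_b>0$. The limiting line passes through $x^{j-1}(t_{j-1})$ and $x^j(t_j)$.

In both cases, the equations for $P,R,Z$ show, as in Lemma 4, that every basic auxiliary variable equals $\eta^{d^2}(X_d+o(1))$. Moreover, (11) gives

$$\partial Q/\partial x_s=-\varepsilon^{n+1-s}(g-t+o(1)).$$

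All these quantities are affine in $t$, so their slopes converge as well, after the indicated scalings. Along the path, therefore, no auxiliary variable blocks and no in-pivot occurs.

*The pivots.* If two idle spares are basic, (14) shows that $w_{\bar a}$ increases, while $w_{\bar a-18}$ decreases and reaches zero at a value of $t$ tending to $t_e$. All other basic variables stay positive, so $w_{\bar a-18}$ leaves first. If only one is basic, this stage is absent.

Now suppose the algorithm has reached basis (II$_j$) at a value of $t$ tending to $t_{j-1}$. On the segment from $x^{j-1}(t_{j-1})$ to $x^j(t_j)$, the variable $x_j$ falls from a positive value to zero. Every other basic variable, scaled as above, has a positive limit at both ends. Thus $x_j$ is the next blocking variable, at a value of $t$ tending to $t_j$. Induction on $j$ completes the proof. □

### 2.6 The length of the run.

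We can now count the rest states.

<u>Theorem</u>. There is an absolute constant $\gamma>0$ with the following property. For every $N\ge1$ there is a problem (1), with $D$ positive definite and with rational data of length polynomial in $N$, on which Keller's algorithm with the least-index rule, started at the origin, performs at least $\gamma2^N$ major cycles.

Proof. By decreasing $\gamma$, we may assume that $N$ is large and use (4). Call a set $U$ of counter indices in blocks $b_0,\dots,B$ *typical* if block $B$ is not full and no four consecutive blocks in this range are all full or all empty.

For a uniformly random $U$, block $a$ is full with probability $2^{-\ell_a}\le a^{-1/3}$, and empty with the same probability. The fraction of sets that are not typical is therefore at most

$$B^{-1/3}+2\sum_{a\ge b_0}a^{-4/3}\le\tfrac12.$$

Let $n_0$ be the number of counter variables below block $b_0$. By (2), it is bounded by an absolute constant. There are at least $2^{n-n_0-1}$ typical sets, and all are nonempty. We show that each of them is the part of some rest set lying in blocks $b_0,\dots,B$.

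Let $U=\{s_1>\dots>s_m\}$ be typical, and put $U_j=\{s_1,\dots,s_j\}$. Let $a_j$ be the block of $s_j$, and put $a_0=B+1$. For the set $U$, every block from $b_0$ upward is live, and $G_a(U)>0$ for $b_0\le a\le B$. Hence $g_{s_j}(S)>0$ whenever $S$ agrees with $U$ above $s_j$.

We claim that for each $j$ there is a rest state whose set meets the blocks numbered $a_j-4$ and higher exactly in $U_j$. For $j=0$, take the first rest state.

Suppose the claim holds for some $j<m$, and put $s=s_{j+1}$. Since $U$ has no four consecutive empty blocks, $a_{j+1}\ge a_j-4$. The rest state in question therefore satisfies

$$S\cap\{s,\dots,n\}=U_j. \tag{15}$$

At any rest state satisfying (15), $\partial Q/\partial x_s<0$ by Lemma 2(a). So the algorithm selects some $x_i$ with $i\le s$. If $i<s$, Lemma 2(b) shows that (15) still holds at the next rest state, because all members of $U_j$ have positive targets. The algorithm is finite, so $x_s$ is eventually selected at a rest state satisfying (15).

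This selection is regular. If $x_s$ is plain, then $b=a_{j+1}$. If it is spare, all plain variables of its block lie above it, so typicality gives $b\le\min\{B,a_{j+1}+3\}$. The other conditions depend only on the indices above $s$ and were checked above.

By Lemmas 2(b) and 5, the next rest set contains $U_{j+1}$ and no other index above block $b-8$. Since $b-7\le a_{j+1}-4$, the claim holds for $j+1$.

Finally, typicality gives $a_m-4<b_0$. For $j=m$, the claim thus provides a rest set that meets blocks $b_0,\dots,B$ exactly in $U$. Different typical sets give different rest states, so there are at least $2^{N-73-n_0}$ major cycles.

It remains to choose $\varepsilon$. The coefficients of $32Q/M$ are integer polynomials in $\varepsilon$ whose degrees and coefficient lengths are polynomial in $N$. By Cramer's rule, every test of the algorithm is decided by the signs of minors of these data and of differences of products of two minors. These are again integer polynomials with coefficients of polynomial length. By Cauchy's root bound, those that are not identically zero have no root in $(0,2^{-\mathrm{poly}(N)})$. Hence $\varepsilon$ may be chosen of polynomial length. □

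<u>Corollary 1</u>. Over quadratic programs with $N$ variables and inequality constraints in all, not counting sign restrictions, the worst-case numbers of major cycles and of pivots of Keller's algorithm with the double least-index rule of [5] are both $\Theta(2^N)$.

Proof. That algorithm is finite [5, Theorem 1], and its behavior from Step 1 onward is determined by the current basis. So no basis recurs at Step 1, and fewer than $2^N$ major cycles are completed. Every pivot that does not complete a major cycle reduces $|J|$ by one, while the others increase $|J|$ by at most one. There are thus fewer than $2^{N+1}+N$ pivots. The Theorem supplies the lower bound. □

### 2.7 The most-negative rule.

In practice, Step 1 usually selects the most negative component of $y$. This does not help in the worst case.

<u>Corollary 2</u>. The Theorem also holds for the most-negative rule. Furthermore, for every $N$ there is a nonnegative least squares problem, with a nonsingular $N\times N$ matrix and rational data of polynomial length, on which the Lawson–Hanson algorithm performs at least $\gamma2^N$ outer iterations in exact arithmetic.

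Proof. Substitute $z_j=\delta^jz_j'$. This multiplies $y_j$ by $\delta^j$ and does not affect Step 2. The values of $y$ at the minimizers on coordinate subspaces are rationals of polynomial length. For a suitable $\delta=2^{-\mathrm{poly}(N)}$, the most negative component is therefore always the negative component of least index.

For the second assertion, take $\varepsilon$ to be the square of a rational. Then (4) is half a sum of $N$ squares of independent rational affine functions, plus a linear term which can be absorbed into them. So it is a least squares objective.

The Lawson–Hanson algorithm starts at the origin and selects the most negative $y_s$. It then moves toward the minimizer on the subspace determined by $J\cup\{s\}$. Both that minimizer and the current point satisfy $y_j=0$ for $j\in J$, so it moves along the line of Step 2. (For general equivalences of this kind, see Best [3].) The only difference is that it discards all zero basic variables at once. The properties of a major cycle listed in Section 2.1 still hold. At each pivot traced in Lemma 5, exactly one basic variable is zero. The proof of the Theorem therefore applies unchanged. □

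<u>Remarks</u>. The constant $\gamma$ obtained here is extremely small, and we have not tried to improve it. The result determines the order of growth and says nothing about problems of practical size. It also depends on our numbering, or in Corollary 2 on our scaling, and we make no claim about every pivot rule.

The construction relies on widely separated weights. We do not know whether a constant fraction of the bases can be visited when the condition number of $D$ is bounded.
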